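\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[numbers]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Separating and Interpolating Error Compensated\\ Quartz and SDCA for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error compensated Quartz (EC-Quartz) and error compensated SDCA (EC-SDCA) differ only in the line that turns the received messages into a primal point, and their known rates are identical. We ask whether this line matters, and show that it does. With a compressor of mean $\delta x$, EC-Quartz must pay a factor $1/\delta$ on the condition number on every sufficiently ill-conditioned ridge regression problem. For EC-SDCA with a shared RandK compressor, smooth convex losses and a separable regularizer, $1/\delta$ multiplies only a coordinatewise condition number. This improves the known bound, and separates the two methods, by a factor of up to the dimension. Independent compressors give a gain of up to $\sqrt n$ on $n$ nodes, whereas Top1 can cycle at a stepsize of the previously known order. Finally, we interpolate between the two update rules and add extrapolation. The resulting single-loop method matches, all at once, accelerated gradient descent in rounds, Katyusha in gradient evaluations, and accelerated coordinate descent in coordinates sent.
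\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the regularized empirical risk minimization problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d} P(x):=\frac1N\sum_{i=1}^N\phi_i(A_i^\top x)+\lambda g(x),
\end{equation}
where $A_i\in\R^{d\times t}$, each $\phi_i$ is convex and $1/\gamma$-smooth, and $g$ is proper, closed and $1$-strongly convex. The $N=mn$ indices are split into sets $I_1,\dots,I_n$ of size $m$, one per node. With $A:=[A_1,\dots,A_N]$, the dual problem is to maximize
\[
D(\alpha):=-\lambda g^*\Big(\frac{A\alpha}{\lambda N}\Big)-\frac1N\sum_{i=1}^N\phi_i^*(-\alpha_i).
\]
The optimal solutions satisfy $P(x^*)=D(\alpha^*)$. \emph{Ridge regression} is the case $\phi_i(z)=\frac1{2\gamma}\|z-b_i\|^2$, $g=\frac12\|\cdot\|^2$. We call $g$ \emph{separable} if $g(x)=\sum_jg_j(x_j)$, as in $L_1$-$L_2$ regularization.

To save communication, nodes can apply a \emph{contraction compressor} to their messages. This is a possibly random map $Q$ such that, for some $0<\delta\le1$,
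\begin{equation}\label{eq:contr}
\E\|x-Q(x)\|^2\le(1-\delta)\|x\|^2\qquad\text{for all }x\in\R^d.
\end{equation}
Error compensation \citep{seide,stich} adds the discarded part to the next message. Qian, Dong, Richt\'arik and Zhang \citep{source} combined it with Quartz \citep{quartz} and SDCA \citep{sdca}. They proved the same complexity bounds for EC-Quartz and EC-SDCA, although EC-SDCA was sometimes much faster in their experiments. Accelerated error compensated methods include ECLK \citep{eclk} and EC-SDCA with Catalyst \citep{catalyst}. More recent work treats composite problems by dual averaging \citep{gao} and gives tight worst-case analyses over contraction compressors \citep{tight}. In \citep{source,eclk,catalyst}, a factor of at least $1/\delta$ multiplies the global condition number or its square root.

Shared sketches of full gradients are known to do better. Accelerated coordinate descent \citep{acdm} depends on the diagonal of the smoothness matrix, and CORE \citep{core} on its spectrum. These methods use all data points for every message. DSPDC \citep{dspdc} samples both data points and features, but its bound contains the product of the two sampling ratios.

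EC-Quartz and EC-SDCA differ in one line. We ask whether that line affects the cost of compression, and what can be obtained between its two versions.

\subsection{Contributions}

Let $r_j^2:=(AA^\top)_{jj}/N$ be the mean square of feature $j$. We use the condition numbers
\[
\kappa:=\frac{\|A\|^2}{\lambda\gamma N},\qquad
\bar\kappa:=\max_\tau\frac{\|\sum_{i\in I_\tau}A_iA_i^\top\|}{\lambda\gamma m},\qquad
\kappa_m:=\max_i\frac{\|A_i\|^2}{\lambda\gamma},\qquad
\kappa_c:=\max_j\frac{r_j^2}{\lambda\gamma}.
\]
They satisfy $\kappa\le\bar\kappa\le n\kappa$ and $\kappa/d\le\kappa_c\le\kappa$. For $\kappa\ge1$ and independent compressors with $\E Q(x)=\delta x$, the bound of \citep[Theorems 3.4 and 3.6]{source} for both methods is
\begin{equation}\label{eq:old}
O\Big(\Big(\frac1\delta+m+\frac{\kappa_m}n+\kappa+\frac{\sqrt{1-\delta}\,\kappa}{\delta}\Big)\ln\frac1\epsilon\Big).
\end{equation}

\subsubsection{Separation of EC-Quartz and EC-SDCA}

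\paragraph{EC-Quartz.} Let $\delta\le1/2$. The term $\kappa/\delta$ in \eqref{eq:old} is necessary on \emph{every} sufficiently ill-conditioned ridge regression problem, for every admissible stepsize and every compressor with mean $\delta x$.

\paragraph{EC-SDCA.} If $g$ is separable and the nodes share a RandK compressor, the unchanged algorithm has complexity
\[
O\Big(\Big(\frac1\delta+m+\frac{\kappa_m}n+\kappa+\frac{\kappa_c}{\delta}\Big)\ln\frac1\epsilon\Big).
\]
This can be $d$ times smaller than the cost of EC-Quartz. The stepsize restriction behind the last term is necessary. For $L_2$ regularization and independent compressors, the compression term decreases like $1/\sqrt n$ when $\bar\kappa=O(\kappa)$.

\paragraph{Limits.} These results use the mean of the compressor. For Top1 we construct a periodic orbit of EC-SDCA at a stepsize of order $\delta/\kappa$. In particular, our theory does not explain the Top1 experiments in \citep{source}. We report no experiments of our own.

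\subsubsection{Acceleration by interpolation}

We propose EC-Mix, whose primal point is a convex combination of those given by the two rules. With separable $g$, one sample per node and shared RandK, its complexity is
\begin{equation}\label{eq:mixrate}
O\Big(\Big(\frac1\delta+m+\sqrt{\frac{m\kappa_m}{n}}+\sqrt\kappa+\frac{\sqrt{\kappa_c}}{\delta}\Big)\ln\frac1\epsilon\Big).
\end{equation}
No logarithmic factors are hidden, and we prove a matching lower bound for a class of methods with nonadaptive sampling. For $n=K=t=1$ and equal $r_j$, the factor in \eqref{eq:mixrate} is $O(N+d+\sqrt{(N+d)\kappa_m})$. The corresponding bound for DSPDC is at least $\sqrt{Nd\kappa_m}$.

Importance sampling gives the last row of Table~\ref{tab}, where
\[
\Sigma:=d+\sum_{j=1}^d\frac{r_j}{\sqrt{\lambda\gamma}}\le d+\min\big\{d\sqrt\kappa,\sqrt{dt\kappa_m}\big\}.
\]
Some full-gradient methods can send fewer than $\Sigma$ numbers per node, for example accelerated CORE on least squares \citep{core}. The improvement here is that the three bounds hold together.

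\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Method & Rounds & Evaluations of $\nabla\phi_i$ & Numbers sent per node\\
\midrule
Mini-batch Katyusha \citep{katyusha} & $\sqrt\kappa$ & $N+\sqrt{N\kappa_m}$ & $d\sqrt\kappa$\\
Accelerated coordinate descent \citep{acdm} & $\Sigma$ & $N\Sigma$ & $\Sigma$\\
EC-SDCA + Catalyst, $\delta\le1/m$ \citep{catalyst} & $\sqrt\kappa/\delta$ & $n\sqrt\kappa/\delta$ & $d\sqrt\kappa$\\
EC-Mix & $\sqrt\kappa$ & $N+\sqrt{N\kappa_m}$ & $\Sigma$\\
\bottomrule
\end{tabular}
\caption{Bounds for $L_2$ regularization and $\kappa\ge1$, omitting logarithms. The third row uses RandK.}\label{tab}
\end{table}

\subsection{Compression methods}

Compressors use fresh randomness in each iteration. Several results need the following condition from \citep{source}.

\begin{assumption}\label{as:mean}
$Q$ satisfies \eqref{eq:contr} and $\E Q(x)=\delta x$.
\end{assumption}

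For $T\subseteq[d]$, let $Q_T(x)$ keep the coordinates in $T$ and set the others to zero. RandK is $Q_T$ with $T$ a uniform $K$-subset, and it satisfies Assumption~\ref{as:mean} with $\delta=K/d$. It is \emph{shared} if all nodes use the same $T$, which requires only a common seed. The sum of the messages is then $K$-sparse as well.

We call a random set $S$ with $\pi_l:=\mathbb P(l\in S)>0$ \emph{regular} if, for all vectors $a_l$,
\begin{equation}\label{eq:reg}
\E\Big\|\sum_l\Big(\frac{1_{l\in S}}{\pi_l}-1\Big)a_l\Big\|^2\le\sum_l\frac{\|a_l\|^2}{\pi_l}.
\end{equation}
This is a case of \citep[Assumption A.1]{source}. The following facts are standard.

\begin{lemma}\label{lm:reg}
Independent sampling, sampling one uniform index independently on each node, and sampling a uniform $K$-subset are regular.
\end{lemma}

\begin{proof}
In the first two cases, add the variances of the independent summands and bound each by the second moment. For a uniform $K$-subset with $K<d$, distinct indicators have covariance $-\delta(1-\delta)/(d-1)$. Hence
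\begin{equation}\label{eq:randk}
\E\Big\|\sum_j(1_{j\in T}-\delta)a_j\Big\|^2=\frac{\delta(1-\delta)}{d-1}\Big(d\sum_j\|a_j\|^2-\Big\|\sum_ja_j\Big\|^2\Big)\le\delta\sum_j\|a_j\|^2.
\end{equation}
For $K=d$ the variance is zero.
\end{proof}

\section{Error Compensated Quartz versus Error Compensated SDCA}

Algorithm~\ref{alg:old} restates the two methods of \citep{source}. The admissible stepsizes are $0<\theta\le1/m$, for which the dual update is a convex combination. Compression is independent of data sampling, and we always assume $D(\alpha^0)>-\infty$.

\begin{algorithm}[h]
\caption{EC-Quartz and EC-SDCA \citep{source}}\label{alg:old}
\begin{algorithmic}[1]
\STATE {\bf Initialization:} $x^0$, $\alpha^0$; $u^0=A\alpha^0/(\lambda N)$; $e^0_\tau=0$
\FOR{$k=0,1,\dots$, on every node $\tau$}
\STATE EC-Quartz: $x^{k+1}=(1-\theta)x^k+\theta\nabla g^*(u^k)$; \qquad EC-SDCA: $x^{k+1}=\nabla g^*(u^k)$
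\STATE Draw $i\in I_\tau$ uniformly, independently of the other nodes
\STATE $\alpha_i^{k+1}=\alpha_i^k-\theta m\big(\alpha_i^k+\nabla\phi_i(A_i^\top x^{k+1})\big)$; the other local blocks are unchanged
\STATE $c^k_\tau=e^k_\tau+\frac1{\lambda m}A_i(\alpha_i^{k+1}-\alpha_i^k)$, \quad $y^k_\tau=Q(c^k_\tau)$, \quad $e^{k+1}_\tau=c^k_\tau-y^k_\tau$
\STATE Exchange the $y^k_\tau$ and set $u^{k+1}=u^k+\frac1n\sum_\tau y^k_\tau$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $e^k$ and $c^k$ be the averages of $e^k_\tau$ and $c^k_\tau$, and let $\tilde u^k:=A\alpha^k/(\lambda N)$. By induction,
\begin{equation}\label{eq:inv}
u^k+e^k=\tilde u^k,\qquad c^k=\tilde u^{k+1}-u^k.
\end{equation}
Under Assumption~\ref{as:mean}, the mean of $u^{k+1}$ over the compression is $(1-\delta)u^k+\delta\tilde u^{k+1}$. Error compensation is therefore itself an averaging step. EC-SDCA has two such steps in its loop and behaves like a damped oscillator. EC-Quartz has three, and the additional lag makes it unstable.

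\subsection{Lower bound for EC-Quartz}

\begin{theorem}\label{th:quartz}
Consider any ridge regression problem with $m\ge2$. Let Assumption~\ref{as:mean} hold, with arbitrary dependence between the nodes' compressors, and assume $(1-\delta)\kappa>32/(m\delta)$. For every $\theta\in(0,1/m]$, every $\alpha^0$, and every $x^0$ outside some hyperplane, EC-Quartz satisfies
\[
\limsup_{k\to\infty}\big(\E[P(x^k)-P(x^*)]\big)^{1/k}\ge1-\frac{64\delta}{(1-\delta)\kappa}.
\]
The left-hand side exceeds $1$ if $\theta>32\delta/((1-\delta)\kappa)$.
\end{theorem}

\subsection{Convergence of EC-SDCA}

Define
\[
\Psi_1^k:=D(\alpha^*)-D(\alpha^k)+\lambda\big[g(x^{k+1})+g^*(\tilde u^k)-\langle x^{k+1},\tilde u^k\rangle\big]+\frac{2\theta}\delta\big[P(x^{k+1})-P(x^*)\big].
\]
All three terms are nonnegative. For $\theta\le\delta/2$ we have $P(x^{k+1})-D(\alpha^k)\le\frac{\delta}{2\theta}\Psi_1^k$.

\begin{theorem}\label{th:shared}
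Let $g$ be separable and let $Q$ be shared RandK. If
\[
\frac1\theta\ge m+\frac2\delta+17\Big(\kappa+\frac{\kappa_m}n\Big)+\frac{4\kappa_c}\delta,
\]
then EC-SDCA satisfies $\E\Psi_1^k\le(1-\theta/4)^k\Psi_1^0$. This also holds for nonzero initial errors with $u^0+e^0=\tilde u^0$.
\end{theorem}

Suppose that $t=1$ and all $r_j$ are equal. Then $\kappa_c/\delta\le\kappa_m/K$. Once $K$ reaches either $n$ or the stable rank $d\kappa_c/\kappa$ of $A$, compression adds only the term $d/K$ to the order of the uncompressed bound.

For example, let $A_i=\pm(1,\dots,1)^\top$ and $K=1$, so that $\kappa_m=\kappa=d\kappa_c$. For large $\kappa$, EC-SDCA has rate $1-\Omega(1/\kappa)$ while sending one number per node and iteration. EC-Quartz has rate at best $1-O(1/(d\kappa))$.

The restriction $\theta=O(\delta/\kappa_c)$ is also necessary instance by instance.

\begin{theorem}\label{th:tight}
Consider any ridge regression problem with equal $r_j$, $d\kappa_c\ge2\kappa$ and $(1-\delta)\kappa_c\ge16$. Let $Q$ be shared RandK and $u^0\ne x^*$. If $8\delta/((1-\delta)\kappa_c)\le\theta\le1/m$, then for EC-SDCA, $\E\|x^k-x^*\|^2$ does not tend to zero.
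\end{theorem}

The methods also differ without shared randomness.

\begin{theorem}\label{th:indep}
Let $g=\frac12\|\cdot\|^2$, and let the nodes use independent compressors satisfying Assumption~\ref{as:mean}. Define
\[
\Lambda:=\frac1n\Big(\frac{2\bar\kappa}\delta+\kappa_m\Big),\qquad
\Psi_2^k:=\Psi_1^k+\frac{4\lambda(\delta+\theta\kappa)}{\delta n^2}\sum_{\tau=1}^n\|e^k_\tau\|^2.
\]
If $1/\theta\ge m+2/\delta+17\kappa+33\Lambda+4\sqrt{\kappa\Lambda/\delta}$, then EC-SDCA satisfies $\E\Psi_2^k\le(1-\theta/4)^k\Psi_2^0$. The largest such $\theta$ gives the complexity
\[
O\Big(\Big(\frac1\delta+m+\frac{\kappa_m}n+\kappa+\frac1{\sqrt n}\Big(\frac{\sqrt{\kappa\bar\kappa}}\delta+\sqrt{\frac{\kappa\kappa_m}\delta}\Big)\Big)\ln\frac1\epsilon\Big).
\]
\end{theorem}

Since $\bar\kappa\le n\kappa$, this is never worse than \eqref{eq:old}. By Theorem~\ref{th:quartz}, EC-Quartz has no such gain from $n$.

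\subsection{The Top1 compressor}

Top1 keeps the entry of largest magnitude and satisfies \eqref{eq:contr} with $\delta=1/d$.

\begin{theorem}\label{th:top}
For every $d\ge2$ and $\kappa>d/2$, there is a ridge regression problem with $n=m=1$, $t=2$ and $\kappa_c=2\kappa/d$ with the following property. For some admissible $\theta\le4/(d\kappa)$ and some initial state with $u^0+e^0=\tilde u^0$, EC-SDCA with Top1 has a nonconstant orbit of period $2d$. No ties occur along the orbit.
\end{theorem}

The initial error is nonzero here, so the theorem concerns guarantees that hold from every state. On the same problem, Theorem~\ref{th:shared} gives such a guarantee for Rand1 and all $\theta\le1/(47\kappa)$.

\section{Interpolating EC-Quartz and EC-SDCA}

Starting from $x^0=\nabla g^*(u^0)$, consider the rule
\[
x^{k+1}=(1-\theta)x^k+\theta\nabla g^*(u^k)+\eta\big(\nabla g^*(u^{k+1})-\nabla g^*(u^k)\big).
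\]
For $\eta=0$ it is the rule of EC-Quartz. For $\eta=1$ it gives $x^k=\nabla g^*(u^k)$, the rule of EC-SDCA up to an index shift. Intermediate values give a convex combination of these two points.

EC-Mix (Algorithm~\ref{alg:mix}) takes $\eta=2\theta/q_j$ for a coordinate sent with probability $q_j$. It applies the same rule to the dual variables, using a table $\beta$ of past gradients, and it extrapolates both sequences. The weight $\theta/q_j$ would give the unbiased correction of SAGA \citep{saga} and SEGA \citep{sega}. Doubling it creates the damping that absorbs the sampling noise. A different over-correction appears in random gradient extrapolation \citep{rgem}.

\begin{algorithm}[h]
\caption{EC-Mix}\label{alg:mix}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} $\theta>0$; i.i.d.\ pairs $(S_k,T_k)$ with $\mathbb P(i\in S_k)=p_i$, $i\in[N]$, and $\mathbb P(j\in T_k)=q_j$, $j\in[d]$
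\STATE {\bf Initialization:} $\bar\alpha^{-1}=\alpha^{-1}=\beta^0=\alpha^0$; $u^0=A\alpha^0/(\lambda N)$; $x^{-1}=x^0=\nabla g^*(u^0)$; $e^0_\tau=0$
\FOR{$k=0,1,\dots$, on every node $\tau$, for $i\in I_\tau$ and $j\in[d]$}
\STATE $\bar x^k=x^k+(1-\theta)(x^k-x^{k-1})$, \quad $\bar\alpha_i^k=\alpha_i^k+(1-\theta)(\alpha_i^k-\alpha_i^{k-1})$
\STATE $\beta_i^{k+1}=-\nabla\phi_i(A_i^\top\bar x^k)$ if $i\in S_k$, and $\beta_i^{k+1}=\beta_i^k$ otherwise
\STATE $c^k_\tau=e^k_\tau+\frac1{\lambda m}\sum_{i\in I_\tau}A_i(\bar\alpha_i^k-\bar\alpha_i^{k-1})$, \quad $y^k_\tau=Q_{T_k}(c^k_\tau)$, \quad $e^{k+1}_\tau=c^k_\tau-y^k_\tau$
\STATE Exchange the $y^k_\tau$ and set $u^{k+1}=u^k+\frac1n\sum_\tau y^k_\tau$
\STATE $\alpha_i^{k+1}=(1-\theta)\alpha_i^k+\theta\beta_i^k+\frac{2\theta}{p_i}(\beta_i^{k+1}-\beta_i^k)$
\STATE $x_j^{k+1}=(1-\theta)x_j^k+\theta\nabla g_j^*(u_j^k)+\frac{2\theta}{q_j}\big(\nabla g_j^*(u_j^{k+1})-\nabla g_j^*(u_j^k)\big)$
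\ENDFOR
\end{algorithmic}
\end{algorithm}

A node need not store $\alpha$. It can maintain the local sums of $A_i\alpha_i$ and $A_i\beta_i$ instead, at a cost of $O(d+dt|S_k\cap I_\tau|)$ per iteration.

\subsection{Convergence of EC-Mix}

\begin{theorem}\label{th:mix}
Let $g$ be separable and let $S_k$ and $T_k$ be regular. Assume that $28\theta\sqrt\kappa\le1$ and that, for all $i$ and $j$,
\begin{equation}\label{eq:theta}
p_i\ge\theta\max\Big\{5,\frac{28\|A_i\|}{\sqrt{\lambda\gamma N}}\Big\},\qquad
q_j\ge\theta\max\Big\{5,\frac{28r_j}{\sqrt{\lambda\gamma}}\Big\}.
\end{equation}
Then $\E[P(x^k)-D(\alpha^k)]\le6(1-\theta)^k[P(x^0)-D(\alpha^0)]$. In particular, the expected gap is reduced by a factor $\epsilon\le1/2$ at the following costs.

(i) With one sample per node, shared RandK and the largest allowed $\theta$, the number of iterations is \eqref{eq:mixrate}.

(ii) With $\theta=1/\max\{5,28\sqrt\kappa\}$, independent sampling and equality in \eqref{eq:theta}, the method uses $O((1+\sqrt\kappa)\ln\frac1\epsilon)$ rounds. In expectation it evaluates $O((N+\sqrt{N\kappa_m})\ln\frac1\epsilon)$ gradients in total and sends $O(\Sigma\ln\frac1\epsilon)$ numbers per node.
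\end{theorem}

\subsection{Lower bound for nonadaptive sampling}

Consider ridge regression with $t=1$ and i.i.d.\ pairs $(S_k,T_k)$. Starting from empty sets, define the data points and coordinates reached so far by
\begin{align*}
\mathcal I_{k+1}&=\mathcal I_k\cup\{i\in S_k: b_i\ne0\text{ or }\operatorname{supp}A_i\cap\mathcal J_k\ne\emptyset\},\\
\mathcal J_{k+1}&=\mathcal J_k\cup\{j\in T_k: j\in\operatorname{supp}A_i\text{ for some }i\in\mathcal I_{k+1}\}.
\end{align*}
A method is \emph{support-respecting} if $\operatorname{supp}x^k\subseteq\mathcal J_k$. Algorithm~\ref{alg:mix}, and Algorithm~\ref{alg:old} with shared RandK, have this property when started from zero.

\begin{theorem}\label{th:lower}
Let $1\le\sigma_m,\sigma_c\le\sigma$, $p,q\in(0,1]$ and $\mathcal K:=\max\{\sigma,\sigma_m/p,\sigma_c/q\}$. For every $k\ge1$ there is a ridge regression problem with $\kappa\le\sigma^2$, $\kappa_m/N\le\sigma_m^2$, $\kappa_c\le\sigma_c^2$ and $x^*\neq0$ on which every support-respecting method with $p_i\le p$ and $q_j\le q$ satisfies
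\[
\E\|x^k-x^*\|^2\ge\tfrac12e^{-4k/\mathcal K}\|x^*\|^2.
\]
\end{theorem}

On this class, Theorem~\ref{th:mix} with $p_i=p$ and $q_j=q$ allows $\theta=1/(28\mathcal K)$, so its rate is optimal up to a constant. The size of the hard problem grows with $k$, and adaptive compressors are not covered.

\begin{thebibliography}{99}\small
\bibitem{katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem{acdm} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. \emph{ICML}, 2016.
\bibitem{tight} D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
\bibitem{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. \emph{NeurIPS}, 2014.
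\bibitem{fox} M.~J. Fox and J.~S. Shamma. Population games, stable games, and passivity. \emph{Games}, 4, 2013.
\bibitem{gao} Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich. Composite optimization with error feedback: the dual averaging approach. arXiv:2510.03507, 2025.
\bibitem{sega} F.~Hanzely, K.~Mishchenko, and P.~Richt\'arik. SEGA: Variance reduction via gradient sketching. \emph{NeurIPS}, 2018.
\bibitem{hofbauer} J.~Hofbauer and S.~Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete Contin. Dyn. Syst. B}, 6, 2006.
\bibitem{rgem} G.~Lan and Y.~Zhou. Random gradient extrapolation for distributed and stochastic optimization. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{source} X.~Qian, H.~Dong, P.~Richt\'arik, and T.~Zhang. Error compensated loopless SVRG, Quartz, and SDCA for distributed optimization. arXiv:2109.10049, 2021.
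\bibitem{catalyst} X.~Qian, H.~Dong, T.~Zhang, and P.~Richt\'arik. Catalyst acceleration of error compensated methods leads to better communication complexity. arXiv:2301.09893, 2023.
\bibitem{eclk} X.~Qian, P.~Richt\'arik, and T.~Zhang. Error compensated distributed SGD can be accelerated. \emph{NeurIPS}, 2021.
\bibitem{quartz} Z.~Qu, P.~Richt\'arik, and T.~Zhang. Quartz: Randomized dual coordinate ascent with arbitrary sampling. \emph{NeurIPS}, 2015.
\bibitem{ribeiro} A.~A. Ribeiro and P.~Richt\'arik. The complexity of primal-dual fixed point methods for ridge regression. \emph{Linear Algebra Appl.}, 556, 2018.
\bibitem{seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
\bibitem{sdca} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14, 2013.
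\bibitem{stich} S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem{dspdc} A.~W. Yu, Q.~Lin, and T.~Yang. Doubly stochastic primal-dual coordinate method for bilinear saddle-point problem. arXiv:1508.03390, 2015.
\bibitem{core} P.~Yue, H.~Zhao, C.~Fang, D.~He, L.~Wang, Z.~Lin, and S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for EC-Quartz}

\subsection{Proof of Theorem~\ref{th:quartz}}

We study the spectrum of the mean dynamics, as was done for deterministic uncompressed Quartz in \citep{ribeiro}. Let $\nu$ be a unit top eigenvector of $AA^\top$. Let $\xi_k,\tilde\upsilon_k,\upsilon_k$ be the inner products of $\nu$ with $\E x^k-x^*$, $\E\tilde u^k-x^*$, $\E u^k-x^*$. Put $a=1-\theta\ge1/2$ and $\bar\delta=1-\delta>0$. By \eqref{eq:inv} and Assumption~\ref{as:mean},
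\[
\xi_{k+1}=a\xi_k+\theta\upsilon_k,\qquad
\tilde\upsilon_{k+1}=a\tilde\upsilon_k-\theta\kappa\xi_{k+1},\qquad
\upsilon_{k+1}=\bar\delta\upsilon_k+\delta\tilde\upsilon_{k+1}.
\]
The solution with $(\xi_0,\tilde\upsilon_0,\upsilon_0)=(1,0,0)$ has generating function
\[
\sum_{k\ge1}\xi_kz^{-k}=\frac{a(z-a)(z-\bar\delta)}{\chi(z)},\qquad\chi(z):=(z-a)^2(z-\bar\delta)+\theta^2\delta\kappa z^2.
\]
No pole cancels, because $\chi(a)>0$ and $\chi(\bar\delta)>0$. So this solution has $\limsup|\xi_k|^{1/k}=\varrho$, the largest modulus of a root of $\chi$. By linearity, for fixed $\alpha^0$ at most one value of $\langle\nu,x^0\rangle$ gives a smaller limsup. Since $\E[P(x^k)-P(x^*)]\ge\frac\lambda2\xi_k^2$, the limsup in the theorem is at least $\varrho^2$ for all other $x^0$.

Let $z_1,z_2,z_3$ be the roots. As $\chi(0)<0<\chi(\bar\delta)$, one root lies in $(0,\bar\delta)$. The product of the roots is $a^2\bar\delta$, so $\varrho^2\ge a^2\ge1-2\theta$.

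Now suppose $\varrho\le1$. Then $\prod_{i<j}(1-z_iz_j)\ge0$. In terms of the elementary symmetric functions
\[
s_1=2a+\bar\delta-\theta^2\delta\kappa,\qquad s_2=a^2+2a\bar\delta,\qquad s_3=a^2\bar\delta,
\]
this product is
\[
1-s_2+s_1s_3-s_3^2=(1-a^2)(1-a\bar\delta)^2-\theta^2\delta\kappa a^2\bar\delta.
\]
Hence $\frac14\theta^2\delta\bar\delta\kappa\le2\theta(\theta+\delta)^2$, which gives $\bar\delta\kappa\le32\max\{\theta/\delta,\delta/\theta\}$. By assumption $32\theta/\delta<\bar\delta\kappa$, so $\theta\le32\delta/(\bar\delta\kappa)$. Both claims follow. \qed

\section{Proofs for EC-SDCA}\label{app:sdca}

\subsection{Lemmas}

For a proper, closed, $1$-strongly convex function $H$, let $F_H(z,s):=H(z)+H^*(s)-\langle z,s\rangle$.

\begin{lemma}\label{lm:F}
Let $\hat z=\nabla H^*(s)$ and $\hat z'=\nabla H^*(s')$. Then $F_H(\hat z,s)=0$, $\|\hat z'-\hat z\|\le\|s'-s\|$, and
\begin{align}
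F_H(z,s)&\ge\tfrac12\|z-\hat z\|^2,\label{eq:F1}\\
F_H(z,s')&\le F_H(z,s)+\langle\hat z-z,s'-s\rangle+\tfrac12\|s'-s\|^2\le2F_H(z,s)+\|s'-s\|^2,\label{eq:F2}\\
F_H(z,s')&\le F_H(z,s)+\langle\hat z'-z,s'-s\rangle-\tfrac12\|\hat z'-\hat z\|^2.\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
$F_H(\cdot,s)$ is $1$-strongly convex with minimum zero at $\hat z$, which gives \eqref{eq:F1}. The last inequality in \eqref{eq:F2} uses Young's inequality and \eqref{eq:F1}. The rest are standard inequalities for the convex $1$-smooth function $H^*$ \citep[Theorem 2.1.5]{nesterov}.
\end{proof}

In the proofs of Theorems~\ref{th:shared}, \ref{th:indep} and \ref{th:mix} we rescale the variables without renaming them. We multiply $x,u,\tilde u,e_\tau,c_\tau,y_\tau$ by $\sqrt\lambda$, and $\alpha,\beta$ by $\sqrt{\gamma/N}$. Set
\[
B:=\frac{A}{\sqrt{\lambda\gamma N}},\qquad G(x):=\lambda g\Big(\frac x{\sqrt\lambda}\Big),\qquad\Phi(\alpha):=\frac1N\sum_i\phi_i^*\big(-\sqrt{N/\gamma}\,\alpha_i\big).
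\]
Then $G$ and $\Phi$ are $1$-strongly convex, $\tilde u=B\alpha$, and
\[
P(x)=G(x)+\Phi^*(-B^\top x),\qquad D(\alpha)=-G^*(B\alpha)-\Phi(\alpha).
\]
The maps $\nabla g^*$ and $(-\nabla\phi_i(A_i^\top x))_i$ become $\nabla G^*$ and $\nabla\Phi^*(-B^\top x)$. Moreover $\|B\|^2=\kappa$, $\|B_i\|^2\le\kappa_m/N$, and each row of $B$ has squared norm at most $\kappa_c$.

Let $\E_k$ be the expectation conditional on everything before iteration $k$, and let $\E'$ condition also on the data points drawn in iteration $k$. Write $x=x^{k+1}$, $x^+=x^{k+2}$, $\alpha=\alpha^k$, $\alpha^+=\alpha^{k+1}$, and
\begin{gather*}
\hat\alpha=\nabla\Phi^*(-B^\top x),\qquad\hat x=\nabla G^*(B\alpha),\qquad\hat x^+=\nabla G^*(B\alpha^+),\\
X=F_G(x,B\alpha),\quad Y=F_\Phi(\alpha,-B^\top x),\quad X'=\E_kF_G(x,B\alpha^+),\quad W=\E_k\|B(\alpha^+-\alpha)\|^2.
\end{gather*}
Then $P(x)-D(\alpha)=X+Y$, and the middle term of $\Psi_1^k$ is $X$. For $\theta\le\delta/2$ this gives
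\begin{equation}\label{eq:psiXY}
\Psi_1^k\le2(X+Y).
\end{equation}
The cancellation in the next lemma is the one that makes the duality gap decrease under best response dynamics \citep{hofbauer} and under Quartz \citep{quartz}. Here it is applied to two different speeds, $\theta$ and $\delta$.

\begin{lemma}\label{lm:step}
Let $\theta\le\min\{1/m,\delta/2\}$. Suppose that, for some $\nu\ge0$,
\[
\E'x^+=x+\delta(\hat x^+-x),\qquad\E'G(x^+)\le(1-\delta)G(x)+\delta G(\hat x^+)+\nu.
\]
Let $\nu':=\E'\|B^\top(x^+-\E'x^+)\|^2$. Then
\[
\E_k\Psi_1^{k+1}\le\Psi_1^k-\frac\theta2X-\theta\Big(1-\frac{17\theta}2\Big(\kappa+\frac{\kappa_m}n\Big)\Big)Y-\delta\Big(\frac12-2\theta\kappa\Big)X'+\E_k\Big[2\nu+\frac\theta\delta\nu'\Big].
\]
\end{lemma}

\begin{proof}
With probability $1/m$, block $\alpha_i$ moves a fraction $\theta m\le1$ of the way to $\hat\alpha_i$. Thus $\E_k\alpha^+-\alpha=\theta(\hat\alpha-\alpha)$, and convexity in each block gives $\E_kF_\Phi(\alpha^+,-B^\top x)\le(1-\theta)Y$. By Lemma~\ref{lm:reg} and \eqref{eq:F1},
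\begin{equation}\label{eq:W}
W\le2\theta^2(\kappa+\kappa_m/n)Y.
\end{equation}
We have $-D(\alpha)+X=2X+Y-P(x)$, and likewise at $\alpha^+$. Therefore \eqref{eq:F2} yields
\begin{equation}\label{eq:s1}
-\E_kD(\alpha^+)+X'\le-D(\alpha)+X-\theta Y+2\theta\langle\hat x-x,B(\hat\alpha-\alpha)\rangle+W.
\end{equation}
The function $F_G(\cdot,B\alpha^+)$ is $G$ plus an affine function, and it vanishes at $\hat x^+$. So
\begin{equation}\label{eq:s2}
\E_kF_G(x^+,B\alpha^+)\le(1-\delta)X'+\E_k\nu.
\end{equation}
Smoothness of $\Phi^*$ gives
\[
\E'P(x^+)\le P(x)+\delta\big[G(\hat x^+)-G(x)-\langle B\hat\alpha,\hat x^+-x\rangle\big]+\tfrac12\delta^2\kappa\|\hat x^+-x\|^2+\nu+\tfrac12\nu'.
\]
The bracket equals $-F_G(x,B\alpha^+)-\langle\hat x^+-x,B(\hat\alpha-\alpha^+)\rangle$. Using \eqref{eq:F1}, we obtain
\begin{equation}\label{eq:s3}
\E_kP(x^+)\le P(x)-(\delta-\delta^2\kappa)X'-\delta\E_k\langle\hat x^+-x,B(\hat\alpha-\alpha^+)\rangle+\E_k[\nu+\nu'/2].
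\end{equation}
Add \eqref{eq:s1}, \eqref{eq:s2}, and $2\theta/\delta$ times \eqref{eq:s3}. The inner products combine to
\[
2\E_k\langle\hat x-\hat x^+,\E_kB(\alpha^+-\alpha)\rangle+2\theta\E_k\langle\hat x^+-x,B(\alpha^+-\alpha)\rangle\le2W+(W+2\theta^2X').
\]
Since $2\theta^2\le2\theta\le\delta$, we arrive at
\[
\E_k\Psi_1^{k+1}\le\Psi_1^k-\theta Y+4W-\delta(1-2\theta\kappa)X'+\E_k[2\nu+\theta\nu'/\delta].
\]
By \eqref{eq:F2}, $X\le2X'+W$, so $-\frac\delta2X'\le-\frac\theta2X+\frac14W$. Now apply \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:shared}}

Because the compressor is shared, \eqref{eq:inv} gives $u^{k+1}=u^k+Q_T(\tilde u^{k+1}-u^k)$. By separability, $x^+=x+Q_T(\hat x^+-x)$, and Lemma~\ref{lm:step} applies with $\nu=0$. From \eqref{eq:randk} and \eqref{eq:F1}, $\E_k\nu'\le2\delta\kappa_cX'$.

The total coefficient of $X'$ is then $-\delta(\frac12-2\theta\kappa-2\theta\kappa_c/\delta)\le0$, and that of $Y$ is at most $-\theta/2$. By \eqref{eq:psiXY},
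\[
\E_k\Psi_1^{k+1}\le\Psi_1^k-\tfrac\theta2(X+Y)\le(1-\theta/4)\Psi_1^k.
\]
The initialization was used only through \eqref{eq:inv}. \qed

\subsection{Proof of Theorem~\ref{th:tight}}

Let $M=I+AA^\top/(\lambda\gamma N)$, $\|v\|_M^2=\langle v,Mv\rangle$ and $\xi^k=u^k-x^*=x^{k+1}-x^*$. Put $a=1-\theta$, $a'=a(1-\delta)$ and $\mu=(1+a')/2$. By \eqref{eq:inv},
\[
\E_kc^k=ae^k-\theta M\xi^k,\qquad\xi^{k+1}=\xi^k+Q_T(c^k),\qquad e^{k+1}=c^k-Q_T(c^k).
\]
Define
\begin{align*}
U_k&=\E\big[\mu\theta\|\xi^k\|_M^2+\delta\langle c^k,c^k+\theta M\xi^k\rangle\big],\\
U_k'&=\E\big[\mu\theta\|\xi^k\|_M^2+\delta\langle ae^k-\theta M\xi^k,ae^k\rangle\big].
\end{align*}
Jensen's inequality gives $U_k\ge U_k'$, and $U_0'=\mu\theta\|\xi^0\|_M^2>0$. Let $\mathcal N_k=\E\|Q_T(c^k)-\delta c^k\|_M^2$. We have $M_{jj}=1+\kappa_c$ and $\|M\|\le1+d\kappa_c/2$. So the identity in \eqref{eq:randk} gives $\mathcal N_k\ge\frac12\delta(1-\delta)\kappa_c\E\|c^k\|^2$.

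Expand $U'_{k+1}-U_k$, using $\E\|e^{k+1}\|^2=(1-\delta)\E\|c^k\|^2$. The coefficient of $\E\langle c^k,M\xi^k\rangle$ is $\theta\delta(2\mu-a'-1)=0$, and what remains is
\begin{align*}
U'_{k+1}-U_k&=\theta\delta^2(\mu-a')\E\|c^k\|_M^2+\theta(\mu+a\delta)\mathcal N_k-\delta(1-aa')\E\|c^k\|^2\\
&\ge\delta\big(\tfrac14\theta(1-\delta)\kappa_c-2\theta-\delta\big)\E\|c^k\|^2\ge0.
\end{align*}
Hence $U_k\ge U_0'>0$ for all $k$. If $\E\|\xi^k\|^2\to0$, then $\E\|c^k\|^2=\delta^{-1}\E\|\xi^{k+1}-\xi^k\|^2\to0$. This would force $U_k\to0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:indep}}

Let $\mathcal E^k=n^{-2}\sum_\tau\|e^k_\tau\|^2$ and $C=n^{-2}\sum_\tau\E_k\|c^k_\tau\|^2$. Assumption~\ref{as:mean} gives $\E'\|y^k_\tau-\delta c^k_\tau\|^2\le\delta\|c^k_\tau\|^2$. Since $x^+=x+\frac1n\sum_\tau y^k_\tau$, independence gives $\E_k\|x^+-\E'x^+\|^2\le\delta C$. As $G=\frac12\|\cdot\|^2$, Lemma~\ref{lm:step} applies with
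\[
\E_k[2\nu+\theta\nu'/\delta]\le wC,\qquad w:=\delta+\theta\kappa.
\]

We bound $C$ as in \citep[Lemma D.5]{source}. Write $c^k_\tau/n=e^k_\tau/n+\Delta_\tau$, where $\Delta_\tau=\theta mB_i(\hat\alpha_i-\alpha_i)$ for the index $i$ drawn on node $\tau$. Then
\[
\sum_\tau\|\E_k\Delta_\tau\|^2\le\frac{2\theta^2\bar\kappa}nY,\qquad\sum_\tau\E_k\|\Delta_\tau\|^2\le\frac{2\theta^2\kappa_m}nY.
\]
Young's inequality gives $C\le(1+\delta/2)\mathcal E^k+2\theta^2\Lambda Y$. Also $\E_k\mathcal E^{k+1}\le(1-\delta)C$. Therefore
\[
wC+\frac{4w}\delta\E_k\mathcal E^{k+1}\le\frac{4w}\delta\Big(1-\frac{3\delta}4\Big)C\le\frac{4w}\delta\Big(1-\frac\delta4\Big)\mathcal E^k+\frac{8w}\delta\theta^2\Lambda Y.
\]
Put $s=4\theta\sqrt{\kappa\Lambda/\delta}\le1$. Since $\kappa_m/n\le\Lambda$,
\[
\frac{17\theta}2\Big(\kappa+\frac{\kappa_m}n\Big)+\frac{8w}\delta\theta\Lambda\le\frac12\big(17\theta\kappa+33\theta\Lambda+s^2\big)\le\frac12.
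\]
Thus $\E_k\Psi_2^{k+1}\le\Psi_1^k-\frac\theta2(X+Y)+(1-\frac\delta4)\frac{4w}\delta\mathcal E^k\le(1-\theta/4)\Psi_2^k$, by \eqref{eq:psiXY}. The complexity follows from $\bar\kappa/n\le\sqrt{\kappa\bar\kappa/n}$. \qed

\subsection{Proof of Theorem~\ref{th:top}}

Let $\lambda=\gamma=1$, $b_1=0$ and $\omega=\pi/d$. Let row $j$ of $A\in\R^{d\times2}$ be $\sqrt{2\kappa/d}\,(\cos j\omega,\sin j\omega)$. Then $A^\top A=\kappa I$ and $\kappa_c=2\kappa/d$. The method reads
\[
\tilde u^{k+1}=(1-\theta)\tilde u^k-\theta AA^\top u^k,\qquad u^{k+1}=u^k+\mathrm{Top1}(\tilde u^{k+1}-u^k).
\]

Put $C=\cos(\omega/2)$ and $S=\sin(\omega/2)$. The function $\frac d2(S^2/\vartheta+\vartheta C^2)$ equals $d/2$ at $\vartheta=S^2/C^2\le1$ and is unbounded near zero. So it equals $\kappa$ at some $\vartheta\in(0,S^2/C^2)$. Set $\theta=2\vartheta/(1+\vartheta)<1$, and define $\psi\in(0,\omega/2)$ by $\tan\psi=\vartheta C/S$. Then
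\[
\theta\kappa\le d(S^2+\vartheta^2C^2)\le d\tan^2(\omega/2)\le4/d.
\]

Extend vectors to integer indices by $u_{j+d}=-u_j$. We claim that
\[
u_j^k=1\quad(k-d<j\le k),\qquad\tilde u_j^k=\frac{\cos((k-j)\omega+\psi)}{\cos\psi}
\]
is an orbit. The vector $\tilde u^0$ lies in the range of $A$, so it determines $\alpha^0$. With $s=(k-j+\frac12)\omega$,
\[
(AA^\top u^k)_j=\frac{2\kappa}d\sum_{l=k-d+1}^k\cos((l-j)\omega)=\frac{2\kappa}{dS}\sin s.
\]
The addition formulas and $\vartheta=\theta/(2-\theta)$ give
\[
\tilde u_j^{k+1}-(1-\theta)\tilde u_j^k=[\theta C-(2-\theta)S\tan\psi]\cos s-[(2-\theta)S+\theta C\tan\psi]\sin s=-\frac{2\theta\kappa}{dS}\sin s.
\]
This verifies the first recursion.

For $j=k+1+l$ with $0\le l<d$, we have $\tilde u_j^{k+1}-u_j^k=1+\cos(l\omega-\psi)/\cos\psi$. This equals $2$ for $l=0$. For $l\ge1$ it lies in $(0,2)$, because $\psi<l\omega-\psi<\pi-\psi$. So Top1 changes coordinate $k+1$ from $-1$ to $1$, which verifies the second recursion. \qed

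\section{Proofs for EC-Mix}

\subsection{Lemmas}

We use the scaling of Appendix~\ref{app:sdca}. Let
\[
z=(x,\alpha),\qquad H(z)=G(x)+\Phi(\alpha),\qquad J=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}.
\]
Then $J^\top=-J$, $\|J\|=\sqrt\kappa$, and $F_H(z,Jz)=P(x)-D(\alpha)$.

A block $l$ is either a coordinate of $x$ or a block $\alpha_i$. By separability, $F_H(z,s)=\sum_lF_l(z_l,s_l)$. Let $\pi_l$ be the probability that block $l$ is sampled, let $J_l$ be the corresponding block column of $J$, and put $\eta_l=2\theta/\pi_l$ and $c=1/28$. The assumptions of Theorem~\ref{th:mix} give
\[
\theta\le\tfrac15,\qquad\eta_l\le\tfrac25,\qquad\theta\|J\|\le c,\qquad\theta\|J_l\|\le c\pi_l.
\]

Define
\[
h^k=(\nabla G^*(u^k),\beta^k),\quad\Delta^k=z^{k+1}-z^k,\quad s^k=J\big(z^k+(1-\theta)\Delta^{k-1}\big),\quad\hat z^k=\nabla H^*(s^k).
\]
By induction $u^k+e^k=B\bar\alpha^{k-1}$, so $u_j^{k+1}=(B\bar\alpha^k)_j$ for $j\in T_k$. Algorithm~\ref{alg:mix} therefore sets $h_l^{k+1}=\hat z_l^k$ on sampled blocks and $h_l^{k+1}=h_l^k$ on the others, and
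\[
\Delta_l^k=\theta(h_l^k-z_l^k)+\eta_l(h_l^{k+1}-h_l^k).
\]
It follows that $\E_k\Delta^k=\theta v^k$, where $v^k:=2\hat z^k-z^k-h^k$. It also follows that
\[
z_l^k=(1-\eta_l)w_l^k+\eta_lh_l^k,\qquad\text{where }w^0=h^0=z^0,\quad w^{k+1}=(1-\theta)w^k+\theta h^k.
\]

Our potential is
\[
V^k:=\sum_l\big[(1-\eta_l)F_l(w_l^k,s_l^k)+(1+\eta_l)F_l(h_l^k,s_l^k)\big].
\]
Its gradient with respect to $s^k$ is $v^k$. Matching this gradient to the mean velocity is an idea from the passivity analysis of population games \citep{fox}. By convexity and \eqref{eq:F1},
\begin{equation}\label{eq:Vlow}
V^k\ge F_H(z^k,s^k)+F_H(h^k,s^k)\ge\tfrac14\|v^k\|^2.
\end{equation}

\begin{lemma}\label{lm:V}
Let $\mathcal D^k:=\E_k\|\hat z^{k+1}-\hat z^k\|^2+\frac12\E_k\|h^{k+1}-h^k\|^2+2\theta^2\|h^k-z^k\|^2$. Then
\[
\E_kV^{k+1}\le(1-\theta)V^k-\mathcal D^k+\E_k\langle v^{k+1},s^{k+1}-s^k\rangle.
\]
\end{lemma}

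\begin{proof}
Let $\tilde V$ be $V^{k+1}$ with $s^{k+1}$ replaced by $s^k$. Applying \eqref{eq:F3} to each term gives
\[
V^{k+1}\le\tilde V+\langle v^{k+1},s^{k+1}-s^k\rangle-\|\hat z^{k+1}-\hat z^k\|^2.
\]
Put $f_l=F_l(h_l^k,s_l^k)$. Then $\E_kF_l(h_l^{k+1},s_l^k)=(1-\pi_l)f_l$, and strong convexity gives
\[
F_l(w_l^{k+1},s_l^k)\le(1-\theta)F_l(w_l^k,s_l^k)+\theta f_l-\tfrac12\theta(1-\theta)\|h_l^k-w_l^k\|^2.
\]
Since $\eta_l\pi_l=2\theta$, we have $(1-\eta_l)\theta+(1+\eta_l)(\theta-\pi_l)=-\pi_l$. Also $h_l^k-z_l^k=(1-\eta_l)(h_l^k-w_l^k)$ and $\frac12\theta(1-\theta)\ge2\theta^2$. Hence
\[
\E_k\tilde V\le(1-\theta)V^k-\sum_l\pi_lf_l-2\theta^2\|h^k-z^k\|^2.
\]
Finally, \eqref{eq:F1} gives $\sum_l\pi_lf_l\ge\frac12\E_k\|h^{k+1}-h^k\|^2$.
\end{proof}

\begin{lemma}\label{lm:noise}
Let $\zeta^k:=J(\Delta^k-\theta v^k)$ and $\rho^k:=J(\Delta^{k-1}-\theta v^k)$. Then $\E_k\zeta^k=0$ and
\[
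\E_k\|v^{k+1}-v^k\|^2\le9\mathcal D^k,\qquad\E_k\|\zeta^k\|^2\le9c^2\mathcal D^k,\qquad\E_k\|\rho^{k+1}\|^2\le36c^2\mathcal D^k.
\]
\end{lemma}

\begin{proof}
From the update rule,
\[
\|v^{k+1}-v^k\|\le2\|\hat z^{k+1}-\hat z^k\|+\tfrac75\|h^{k+1}-h^k\|+\theta\|h^k-z^k\|.
\]
The first bound follows by Cauchy--Schwarz, since $4+2(7/5)^2+1/2\le9$.

Next, $\zeta^k=2\theta\sum_l(1_{l\text{ sampled}}/\pi_l-1)J_l(\hat z_l^k-h_l^k)$. The matrix $J$ maps primal and dual blocks to orthogonal subspaces. Applying \eqref{eq:reg} to $S_k$ and $T_k$ separately gives
\[
\E_k\|\zeta^k\|^2\le4\theta^2\sum_l\frac{\|J_l\|^2}{\pi_l}\|\hat z_l^k-h_l^k\|^2\le4c^2\E_k\|h^{k+1}-h^k\|^2\le8c^2\mathcal D^k.
\]
The last bound follows from $\rho^{k+1}=\zeta^k-\theta J(v^{k+1}-v^k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mix}}

Define $\Psi_3^k:=V^k-\langle v^k,\rho^k\rangle+7\|\rho^k\|^2$. We have
\[
s^{k+1}-s^k=J\Delta^k+(1-\theta)(\zeta^k-\rho^k),
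\]
and skew-symmetry gives $\langle v^{k+1},J\Delta^k\rangle=\langle v^{k+1},\rho^{k+1}\rangle$. Since $\E_k\zeta^k=0$,
\[
\E_k\langle v^{k+1},s^{k+1}-s^k\rangle=\E_k\langle v^{k+1},\rho^{k+1}\rangle-(1-\theta)\langle v^k,\rho^k\rangle+(1-\theta)\E_k\langle v^{k+1}-v^k,\zeta^k-\rho^k\rangle.
\]
By Lemma~\ref{lm:noise} and the Cauchy--Schwarz and Young inequalities,
\[
\E_k\langle v^{k+1}-v^k,\zeta^k-\rho^k\rangle\le9c\mathcal D^k+\tfrac9{28}\mathcal D^k+7\|\rho^k\|^2.
\]
Combining these with Lemma~\ref{lm:V} and the bound on $\rho^{k+1}$, we get
\[
\E_k\Psi_3^{k+1}\le(1-\theta)\Psi_3^k-\big(1-9c-\tfrac9{28}-252c^2\big)\mathcal D^k=(1-\theta)\Psi_3^k-\tfrac1{28}\mathcal D^k.
\]

It remains to compare $\Psi_3^k$ with the duality gap. By \eqref{eq:Vlow}, $|\langle v^k,\rho^k\rangle|\le\frac14V^k+4\|\rho^k\|^2$, so $\Psi_3^k\ge\frac34V^k+3\|\rho^k\|^2$. Also $\|Jz^k-s^k\|\le\|\rho^k\|+c\|v^k\|$. Then \eqref{eq:F2} and \eqref{eq:Vlow} give
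\[
P(x^k)-D(\alpha^k)=F_H(z^k,Jz^k)\le(2+8c^2)V^k+2\|\rho^k\|^2\le2.7\,\Psi_3^k.
\]
At $k=0$ we have $\rho^0=-\theta Jv^0$ and $V^0=2[P(x^0)-D(\alpha^0)]$. Thus $\Psi_3^0\le(1+28c^2)V^0\le2.1[P(x^0)-D(\alpha^0)]$. This proves the rate.

For (i), take $p_i=1/m$ and $q_j=\delta$, and use Lemma~\ref{lm:reg}. For (ii), the probabilities are at most one because $\|J_l\|\le\|J\|$. It suffices to run $\lceil\theta^{-1}\ln(6/\epsilon)\rceil$ iterations, and
\[
\sum_ip_i\le\theta\big(5N+28\sqrt{N\kappa_m}\big),\qquad\sum_jq_j\le28\theta\Sigma.
\]
Multiplying by the number of iterations gives the stated costs. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

We replicate the features and data points of Nesterov's chain \citep{nesterov}. Fix $a>0$ and integers $r,s\ge1$. Let $\omega\in(0,1)$ solve $a^2(1-\omega)^2=\omega$. Then $\ln(1/\omega)\le\omega^{-1/2}-\omega^{1/2}=1/a$. Choose $L$ with $\omega^{2L}\le\frac12\omega^{2k}$.

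Split $d=Lr$ coordinates into $L$ groups of size $r$. Let $y_\ell$ be the sum of $x$ over group $\ell$, divided by $\sqrt r$, and put $y_0=1$. With $\lambda=\gamma=1$, consider
\[
P(x)=\frac12\|x\|^2+\frac{a^2}2\Big[\sum_{\ell=1}^L(y_{\ell-1}-y_\ell)^2+(1-\omega)y_L^2\Big].
\]
Represent each of the $L+1$ squares by a group of $s$ identical data points. Then $\kappa\le4a^2$, $\kappa_m/N\le2a^2/s$ and $\kappa_c\le2a^2/r$. The minimizer is constant on each group and has $y_\ell=\omega^\ell$.

Let $\ell_k$ and $\ell_k'$ be the largest indices of groups that meet $\mathcal J_k$ and $\mathcal I_k$, respectively, or zero if there are none. By induction, $\ell_k\le\ell_k'\le\ell_k+1$, and each index grows by at most one per iteration. Growth of $\ell_k$ requires $T_k$ to meet the next coordinate group. Growth of $\ell'_k$ requires $S_k$ to meet the next data group. Hence $\ell_k\le k$ and $\E\ell_k\le\pi k$, where $\pi=\min\{1,rq,sp\}$. By Jensen's inequality,
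\[
\frac{\E\|x^k-x^*\|^2}{\|x^*\|^2}\ge\E\big[\omega^{2\ell_k}-\omega^{2L}\big]\ge\tfrac12\E\,\omega^{2\ell_k}\ge\tfrac12e^{-2\pi k/a}.
\]
According to which term attains $\mathcal K$, choose $(a,r,s)$ to be
\[
\big(\sigma/2,\lceil\sigma^2\rceil,\lceil\sigma^2\rceil\big),\qquad\big(\sigma_m/2,\lceil\sigma^2\rceil,1\big),\qquad\text{or}\qquad\big(\sigma_c/2,1,\lceil\sigma^2\rceil\big).
\]
In each case the three conditions on the problem hold, and $2\pi/a\le4/\mathcal K$. \qed

\end{document}
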